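# Two Joining Nodes Can Permanently Prevent Synchronization in Weakly Pulse Coupled Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferrari, Scaglione, Gentz and Hong proved that a synchronized network of pulse coupled oscillators (PCOs), of any topology, almost surely absorbs one new node. We determine how far this guarantee extends in their model: linear excitatory updates, no delays, and simultaneous pulses heard as one. For every coupling strength, any number of nodes can join at once if their pairwise distances are at least three. Without that condition, the guarantee fails for two nodes. We construct a fixed network and an open set of phases for two new nodes such that, for every sufficiently weak coupling, synchronization never occurs. By taking the network large and the coupling weak enough, the two phases can be placed arbitrarily close to the phase of the network.

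***Index terms:*** pulse coupled oscillator, locally connected networks, synchronization, node admission, counterexample.

## I. Introduction

Peskin proposed the PCO model to describe cardiac pacemaker cells [1]. Mirollo and Strogatz showed that fully connected excitatory networks synchronize from almost every initial state [2], and the mechanism was later adopted for clock synchronization in sensor networks [3].

For locally connected networks, Ferrari et al. [4, Proposition 2] gave two guarantees under the linear excitatory rule. Three connected nodes synchronize almost surely, and so does any synchronized network to which one node is attached. A network of any topology can therefore be synchronized by admitting its nodes one at a time. In a decentralized system it is hard to ensure that two admissions never overlap, so it matters whether this restriction is necessary.

Other results on local connectivity use different update rules. With delay-advance rules, phases that start within half a cycle synchronize under minimal connectivity assumptions [5], and global results are known on rings [6]. Global convergence can also be obtained with random pulse emission [7]. For an inhibitory rule on trees, Lyu [8] showed that nodes of large degree can obstruct synchronization. For excitatory rules, simulations have long indicated that irregular topologies hinder it [9], and the basin of the synchronous state is still being studied [10]. We know of no earlier example, for the rule of [4], in which synchronization fails although all but two nodes start synchronized.

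Our contributions are as follows:

1. For every coupling strength, we extend the guarantee of [4] to any set of new nodes at pairwise distance at least three (Theorem 1).
2. For all sufficiently weak couplings, we show that two new nodes at distance two can prevent synchronization forever, with probability bounded below independently of the coupling (Theorem 2).

Thus neither "one node" in [4] nor "distance three" in Theorem 1 can be improved in general. Section II states the results and Section III describes the construction. The proofs are in the Appendix.

### A. Notation

The phase of node $i$ is $\Phi_i$, the coupling strength is $\alpha>0$, and $r=1+\alpha$. We write $y^+=\max\{y,0\}$.

The construction has a large integer parameter $N$, and $\varepsilon=\sqrt{(\log N)/N}$. We fix $N$ first and then take $\alpha$ small. Constants in $O(\alpha^k)$ may depend on $N$. Constants in $O(\varepsilon^k)$ do not, and $o(1)$ refers to $N\to\infty$.

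## II. Joining a Synchronized Network

### A. The model

The nodes form a finite undirected graph. Each phase increases at unit speed. A node whose phase reaches 1 *fires* and resets to 0, and each neighbor that is not firing updates its phase by

$$\Phi_j\leftarrow\min\{(1+\alpha)\Phi_j,\,1\}.\tag{1}$$

A neighbor with $\Phi_j\ge 1/r$ is *absorbed*: it fires at the same instant and may absorb further nodes. A firing that is not caused by absorption is *spontaneous*. As in [4, Section I and Appendix B], pulses that reach a node at the same instant count as one pulse.

Let $H$ be a connected network of *old* nodes with a common phase. Some *new* nodes are attached at the same time, each with at least one neighbor in $H$. The resulting network $G$ *synchronizes* if at some instant all its nodes fire together.

### B. New nodes that are far apart

**Theorem 1.** *Let $\alpha>0$. If no two new nodes are adjacent or have a common neighbor, then $G$ synchronizes for Lebesgue almost every choice of their phases.*

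The proof is in Appendix A.

**Remark 1.** A graph of maximum degree $d$ can be colored with $d^2+1$ colors so that nodes within distance two get different colors. Admitting each breadth-first layer one color at a time synchronizes a graph of radius $R$ in at most $(d^2+1)R$ admission stages.

### C. Two new nodes with a common neighbor

**Theorem 2.** *For every $\omega\in(0,1/4)$ there are a connected network $H$, two nonadjacent new nodes $a,b$ with a common neighbor in $H$, a nonempty open set $U\subset(0,\omega)^2$, and $\alpha_0>0$ with the following property. Let $0<\alpha<\alpha_0$, $\phi\in[1/4,3/4]$ and $(A,v)\in U$. If the old nodes start at phase $\phi$ and*

$$\Phi_a=\phi+A,\qquad \Phi_b=\phi-v,$$

*then $G$ never synchronizes. The firing times of $a$ and $b$ stay bounded away from those of the old nodes, and the old nodes lose their mutual synchrony infinitely often.*

The proof is in Appendices B–D. Since $U$ does not depend on $\alpha$, neither does the resulting lower bound on the failure probability for uniformly random new phases.

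**Remark 2.** Rule (1) therefore has no analog of the half-cycle theorem of [5]. No arc of fixed positive length guarantees synchronization for all topologies and couplings. The order of the quantifiers matters: if all phases are within $\alpha/r$ of the first node to fire, one cascade synchronizes the network.

## III. A Network That Never Synchronizes

### A. Topology

Let $M=2N$. The old nodes are as follows.

- The *leaders* $x,h_0,\dots,h_M$ are each adjacent to $a$ and $b$.
- The node $w$ is adjacent to $h_0$ and $b$. The node $z$ is adjacent only to $x$.
- The *probes* are $g_0,\dots,g_{M-1}$ and $q_{N+1},\dots,q_M$. Each $g_j$ is adjacent to $h_{j+1}$, and $g_{M-1}$ is also adjacent to $h_0$.
- The *pendants* are $p_{N+1},\dots,p_M$. Each $p_j$ is adjacent to $q_j$ and $a$.
- A probe *listens* to a leader through a private *relay*, whose neighbors are that probe, that leader and $a$. Probe $g_j$ listens to every leader except $h_j$. Probe $q_j$ listens to $x,h_0,\dots,h_j$.

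There are no other edges. The old network is connected and has $O(N^2)$ nodes.

### B. The recurrent cycle

The trajectories we study consist of *rounds*, short time windows in which every node fires once. Let $t_i=t_i(n)$ be the firing time of node $i$ in round $n$, and put

$$A=t_x-t_a,\qquad v=t_b-t_x,\qquad \ell=t_z-t_x,\qquad \kappa(v)=v\,e^{Nv^2/2}.$$

**Definition 1.** A round is *ready* if all old nodes fire together, $|A-\tfrac32v|\le\varepsilon^2$, and $2.4\le\kappa(v)\le5$.

In a ready round, $v=(1+o(1))\varepsilon$.

**Proposition 1.** *If $N$ is large enough and $\alpha<\alpha_0(N)$, every ready round is followed by a later ready round. In between, the old nodes lose their mutual synchrony, and $a$ and $b$ always fire at least $\varepsilon^2/4$ away from every old node.*

The proof is in Appendix C. Informally, the old network chases $a$ while $b$ chases the old network. Just before $a$ is caught, $w$ drops behind and starts a chain reaction that separates the leaders one by one, much as color refinement separates the vertices of a path. The pendants then fire at $N$ different instants, and their pulses push $a$ forward to a lead of about $\kappa(v)v$. The old network reunites and the chase resumes.

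A long push slows the old network, which reduces $v$. A short push lets $v$ grow. Since $\kappa$ is increasing, this feedback keeps $v$ in a fixed interval.

## IV. Conclusions

Under rule (1), simultaneous admissions are almost surely safe at pairwise distance three or more. For weak coupling, a single pair at distance two can prevent synchronization forever. The one-node guarantee of [4] is therefore the best possible over all topologies and couplings.

We have not estimated the required $N$ or $\alpha_0$, and the example uses the exact time resolution of the model. Whether two new nodes suffice for every $\alpha>0$ remains open.

## Appendix

### A. Proof of Theorem 1

We extend the argument of [4, Appendix B]. Take as time origin the last time at which $H$ had phase 0, extrapolating backward in the first cycle. Let $y_i$ be the next time at which new node $i$ would fire if it received no pulse.

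Before the first old firing, each new node fires at most once, so each old node receives at most one pulse. The first old firing occurs at

$$T=\min_i f(y_i),\qquad f(y)=\begin{cases}1-\alpha y,&y<1/r,\\ \min\{y,1\},&y\ge1/r.\end{cases}$$

Since $T\ge1/r$, all of $H$ fires at time $T$. For the same reason, a new node that fires with $H$ once does so forever. Call the other new nodes *free*. A node that remains free has

$$y_i'=1-r\,[(T-y_i)\bmod 1]\tag{2}$$

in the next cycle.

After the first cycle, $y_i\le1$. A node can then remain free only if $y_i<T$, since otherwise its phase at time $T$ is at least $1/r$. Hence differences between free nodes are multiplied by $r$ in each cycle.

Suppose $G$ never synchronizes. The set of free nodes is eventually constant and nonempty, and bounded differences force its members to share one value $y$. The inequality $y<f(y)$ gives $y<1/r$, so (2) becomes $y'=r^2y-\alpha$. This sequence is bounded only if $y=1/(2+\alpha)$.

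The map (2), from the current free coordinates to those that remain free, is affine on finitely many pieces. On the surviving coordinates its linear part is $r\mathbf I$ or $r(\mathbf I+\alpha\mathbf 1\mathbf e_k^T)$, and both are invertible. Preimages of null sets are therefore null. The exceptional initial phases lie in a countable union of null sets. ∎

### B. Calculations within rounds

Define the *speed* $s_i$ by $t_i(n+1)=t_i(n)+1-\alpha s_i$. Between these two firings, node $i$ receives *late* pulses in round $n$ and *early* pulses in round $n+1$. Pulses at its own firing instants are excluded. Its *drive* is

$$S_i=\sum_{t\text{ late}}\big(t-t_i(n)\big)+\sum_{t\text{ early}}\big(1-(t_i(n+1)-t)\big),$$

where each instant is counted once.

**Lemma 1.** *Suppose round $n$ has length at most $1/4$ and $\alpha$ is small. Then every node fires exactly once in the next round, at time $t_i(n)+1-O(\alpha)$. If its firing is spontaneous, then $s_i=S_i+O(\alpha)$. In all cases,*

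$$S_i-O(\alpha)\le s_i\le S_i+1+O(\alpha).$$

*Proof.* A pulse adds $\alpha$ times the current phase. A node receives boundedly many pulses during two rounds, so its phase is the time since its last firing plus $O(\alpha)$. This gives the first assertion. Summing the increments, its phase just before firing is $1-\alpha s_i+\alpha S_i+O(\alpha^2)$. This equals 1 for a spontaneous firing and lies in $[1/r,1)$ for an absorption. ∎

We use two consequences repeatedly.

- **(R1)** If $t_i(n)\ge t_k(n)$ and $i$ next fires spontaneously, no later than $k$, then $S_i\ge S_k-O(\alpha)$.
- **(R2)** If $t_i(n)=t_k(n)$ and $i$ next fires later than $k$, then $S_i\le s_k+O(\alpha)$.

The *span* of a set of nodes in a round is the difference between its last and first firing times.

**Lemma 2.** *Let $B$ be connected, with span $d$ in round $n$. Suppose a first node of $B$ to fire in round $n+1$ has speed at most $s$. Suppose also that pulses before this firing contribute at least $c\ge0$ to the drive of every node of $B$. Then the new span is at most*

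$$\big(d-\alpha(1+c-d-s)+O(\alpha^2)\big)^+.$$

*Proof.* If $B$ does not fire together, its last instant contains a node with an earlier neighbor in $B$. That node has speed at least $c+1-d-O(\alpha)$. Compare its firing time with that of the first node. ∎

Finally, a node that fires at time $u$, receives pulses at $u_1<\dots<u_m$, and then fires spontaneously does so exactly at

$$1+r^mu-\alpha\sum_{k=1}^m r^{m-k}u_k.\tag{3}$$

We say that $n$ rounds last a *slow time* $\tau=\alpha n$. A quantity changes at *rate* $\rho$ if it changes by $\alpha\rho$ per round. Two instants are *separated* if their distance has a positive lower bound independent of $\alpha$.

### C. Proof of Proposition 1

Let $v_0$ be the value of $v$ in the ready round, and write $\kappa=\kappa(v_0)$. Each step below is an induction on rounds. The estimates also maintain these standing bounds:

- $A=O(\varepsilon)$ and $v=v_0+O(\varepsilon^2)$;
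- the old nodes have span $O(\varepsilon^2)$;
- $a$ fires first and $b$ last, each at least $\varepsilon^2/4$ from every old node.

We omit $O(\alpha)$ terms when listing drives and speeds. Node $w$ has drive $O(\varepsilon)$ until it hears $h_0$, so by (R1) it never fires spontaneously at or before the instant of $h_0$.

#### Step 1: The old network splits in two

Let the *front* consist of the leaders, the relays and $w$. Let the *rear* consist of the other old nodes. Suppose each group fires together, with the rear at lag $\ell\ge0$.

Before any old node fires again, the leaders have drive $1-A+v+\ell$. Relays and pendants have drive at most $1-A+\ell$, and the other old nodes have drive $O(\varepsilon)$. By (R1) the leaders fire first, and they fire together because their inputs are identical. The relays fire with them by (R2), since a later relay would have drive $2-O(\varepsilon)$.

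The probes and $z$ have equal phases and receive the same pulse. They are either all absorbed or all fire with speed $1-\ell$. A pendant cannot precede its probe, because its drive would be only $1-A-\ell$. It cannot fall behind its probe by (R2). So the rear again fires together.

Node $a$ has speed $O(\varepsilon)$ and node $b$ has speed $1-v$. Writing rates with a dot, we obtain

$$\dot A=-1+O(\varepsilon),\qquad \dot v=2v-A+O(\varepsilon^2),\tag{4}$$

$$\ell(n+1)=\big(\ell+\alpha(v-A+2\ell)+O(\alpha^2)\big)^+.\tag{5}$$

Node $w$ has speed at most $1+v$, with equality if it falls behind. Hence it first falls behind when $A=\ell+O(\alpha)$. Call this round 0, and measure slow time from it.

By (4) and (5), the lag $\ell$ starts to grow when $A=v_0+O(\varepsilon^2)$. It grows for slow time $v_0+O(\varepsilon^2)$ before round 0, where its value is

$$\ell_0=\tfrac12v_0^2+O(\varepsilon^3).$$

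Since $N\varepsilon^3\to0$,

$$N\ell_0\to\infty,\qquad 2\ell_0e^{N\ell_0}=(\kappa+o(1))v_0.\tag{6}$$

#### Step 2: The leaders and pendants acquire distinct firing times

This step ends when a probe or $z$ first comes within $C\alpha$ of a leader, for a sufficiently large $C=C(N)$. We provisionally also restrict to $\tau\le2\ell_0/M$.

During the step, leaders and probes fire spontaneously. As in Step 1, each relay fires with its leader and no pendant precedes its probe. Each probe therefore receives one early pulse per distinct instant among the leaders to which it listens.

Define the gaps

$$\gamma_{-1}=t_z-t_{g_0},\qquad \gamma_j=t_{g_j}-t_{g_{j+1}}\quad(0\le j\le M-2),$$

$$\eta_0=t_{h_1}-t_x,\qquad \eta_j=t_{h_{j+1}}-t_{h_j}\quad(1\le j\le M-1),$$

together with $\lambda=t_w-t_{h_0}$ and $\zeta=t_{h_M}-t_{h_0}$. In round 0 all of them vanish except $\lambda$, which is positive and $O(\alpha^2)$. Formula (3) gives exactly

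$$\eta_j(n+1)=r^3\eta_j(n)+\alpha r^2\gamma_{j-1}(n),\qquad \zeta(n+1)=r^3\big(\zeta(n)+\alpha\lambda(n)\big).\tag{7}$$

**Claim.** For $n\ge1$:

1. $\lambda=O(\alpha^2)$ and $0<\zeta=O(n\alpha^3)$.
2. Each gap below is zero before the indicated round and positive from that round on.

| Gap | $\gamma_0$ | $\gamma_{-1},\ \eta_1$ | $\eta_0$ | $\gamma_j\ (j\ge1)$ | $\eta_{j+1}\ (j\ge1)$ |
|---|---|---|---|---|---|
| Round | 1 | 2 | 3 | $j+2$ | $j+3$ |

3. Every nonzero $\gamma_j$ with $j\ge0$ lies in $[\alpha/3,4\alpha]$.

*Proof of the claim.* We argue by induction. The assertions about $\eta_j$ and $\zeta$ in the new round follow from (7).

For $j\ge1$, a nonzero $\eta_j$ satisfies

$$\frac{n\alpha^2}{3(M+1)}\le\eta_j\le5\alpha\tau.$$

It is therefore larger than $\zeta$, so $h_0$ is *alone*: no other leader shares its instant. For $1\le j\le M-1$, the table shows that $h_j$ is alone exactly when $n\ge j+2$. Also, $h_0,\dots,h_M$ have span at most $11\alpha\ell_0$.

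Probe $g_j$ hears every leader instant, except that it misses one when $h_j$ is alone. There are three cases for $\gamma_j$ with $j\ge0$.

- If neither $h_j$ nor $h_{j+1}$ is alone, the two probes have identical inputs and $\gamma_j$ stays zero.
- If only $h_j$ is alone, then $g_{j+1}$ receives one extra pulse and $\gamma_j$ increases by $\alpha(1-O(\varepsilon^2))$. This lasts two rounds for $j=0$ and one round otherwise.
- If both are alone, the probes receive the same number $m\le M+1$ of pulses. Their ordered lists of pulse times differ in total by $|t_{h_j}-t_{h_{j+1}}|$. By (3), $|\gamma_j(n+1)-r^m\gamma_j(n)|\le22\alpha^2\ell_0$.

Over slow time $2\ell_0/M$, the factors $r^m$ multiply to $1+O(\varepsilon^2)$ and the errors sum to $o(1)\alpha$. This proves the assertions about $\gamma_j$ for $j\ge0$.

Node $z$ receives one pulse per round. Probe $g_0$ receives the same pulse in round 1 and at least two pulses afterward. Thus $\gamma_{-1}$ grows at rate at least $1/2$ from round 2.

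Finally, put $D=t_{g_{M-1}}-2t_{h_0}+t_a$. Comparing the drives of $w$ and $h_0$ gives

$$\lambda(n+1)\le\big(\lambda+\alpha(D+3\lambda)+O(\alpha^2)\big)^+.$$

Since $A=\ell+O(\alpha)$ in round 0, we have $D=O(\alpha)$ through round $M+1$. Afterward $g_{M-1}$ receives $M+1$ pulses per round, so $\dot D\le-1$. Hence $\lambda=O(\alpha^2)$. ∎

From round $M+1$ on, all $M+2$ leaders fire at distinct instants. Probe $q_j$ receives $j+2$ early pulses and each $g_j$ receives $M+1$. A probe with $m$ early pulses has speed $m(1+O(\varepsilon^2))$, while the leaders have speed $1+O(\varepsilon)$.

The early pulses of $q_{j+1}$ include those of $q_j$ and one more. A common pulse contributes more to the drive of the earlier probe, and late pulses contribute $O(\varepsilon^2)$. So $t_{q_j}-t_{q_{j+1}}$, initially $O(\alpha)$, grows at rate at least $1/2$. The same holds for $t_{g_j}-t_{q_M}$.

Consequently $q_M$ ends the step, by approaching the $h_i$ at slow time

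$$\tau_2=(1+o(1))\,\ell_0/M=O(\varepsilon^4).$$

The provisional restriction is thus never reached.

Pendants have speed at most 2, so after boundedly many rounds they fire spontaneously, after their probes. By (3), the gap $\delta_j=t_{p_{j+1}}-t_{p_j}$ then satisfies

$$\delta_j(n+1)=r^2\delta_j(n)+\alpha\big(t_{q_j}(n+1)-t_{q_{j+1}}(n+1)\big).\tag{8}$$

Summing (7) and (8), we have the following at slow time $\tau_2$.

- Node $x$ precedes the $h_i$ by $O(\varepsilon^4)$ and is separated from them.
- Every other probe follows $q_M$ and is separated from it. Its lag is $o(\ell_0)$ for a $g_j$, and at most $(\tfrac12+o(1))\ell_0$ for a $q_j$.
- The orders $t_{q_M}<\dots<t_{q_{N+1}}$ and $t_{p_{N+1}}<\dots<t_{p_M}$ hold with separated instants.
- $A$, $\ell$ and every $t_{p_j}-t_x$ equal $\ell_0+O(\varepsilon^4)$.

For the last item, note that $a$ has speed $O(N\varepsilon^2)$ during the step, while $x$, $z$ and the pendants have speed at most 2. Node $b$ hears at most $M+3$ instants per round, so $v$ decreases by at most $(1+o(1))\ell_0$ and increases by at most $o(\ell_0)$.

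#### Step 3: The leaders $h_i$ reunite

Let $K$ consist of $h_0,\dots,h_M$, their relays, and $q_M$. This set is connected and has span $O(\alpha)$.

For any bounded number of rounds, the separations above persist and $x$ fires with its relays. Before the first firing in $K$, each node of $K$ receives exactly one early pulse: $q_M$ from a relay of $x$, and the others from $a$. That first firing is initiated by a spontaneous node of $K$, with speed $1+O(\varepsilon)$.

Lemma 2 with $c=1-O(\varepsilon)$ shows that the span of $K$ falls by at least $\alpha/2$ per round until it vanishes. This takes boundedly many rounds, during which all other gaps change by $O(\alpha)$.

#### Step 4: The pendants push $a$ forward

This step lasts until slow time $\ell_0-\varepsilon^{5/2}$. We show that the following properties persist.

1. Node $x$ fires with its relays, and no old node fires earlier.
2. The set $K$ fires at one instant $t_K$, and no probe fires earlier.
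3. We have $t_{q_M}\le\dots\le t_{q_{N+1}}<t_{p_{N+1}}<\dots<t_{p_M}$, and the pendants are separated from the probes.
4. We have $\ell=(1+o(1))\ell_0$, while $w$ and the $g_j$ follow $K$ by $o(\ell_0)$.

*The order of firing.* Assume these properties in one round. Before any old node fires again, $x$ has drive $1-A+v+\ell$. Each $h_i$ has drive smaller by at least $\ell_0/2$. Relays and pendants have drive at most $1-A+O(\varepsilon^2)$, and the other old nodes have drive $O(\varepsilon)$. By (R1), $x$ alone initiates the first old firing, with speed $s_x=1-A+v+\ell$. Its relays follow by (R2).

The only late pulse of $q_j$ comes from $p_j$. Between the two rounds its phase at time $t$ is therefore

$$t-t_{q_j}+\alpha(t_{p_j}-t_{q_j}),$$

which is nondecreasing in $j$. The $g_j$ receive no late pulse. Hence $q_M$ has the largest phase among the probes.

Let $t'$ be the first instant of the new round at which a probe or a node of $K$ fires. There are two cases.

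- If $t'=t_x$, the cascade from $x$ absorbs some probe through a relay of $x$. It then also absorbs $q_M$, whose speed is at most $1+O(\varepsilon^2)$.
- If $t'>t_x$, the firing is initiated by a spontaneous node with exactly one early pulse. If this node is a probe, then $q_M$ fires too.

In both cases, some node of $K$ fires at $t'$ with speed at most

$$\max\{s_x-\ell_0/2,\ 1+O(\varepsilon^2)\}.\tag{9}$$

Every node of $K$ other than $q_M$ has already heard $a$. Probe $q_M$ either fires at $t'$ or has already heard a relay of $x$. Thus the remaining nodes of $K$ have phase at least $1-\alpha\,O(\varepsilon)>1/r$, and all of $K$ fires at $t'$.

All probes now hear the same instants $t_x$ and $t_K$. Since (1) is monotone, the order of the $q_j$ is preserved. Equation (8) then preserves the strict order of the pendants.

*The lags.* Throughout the step, which lasts slow time $O(\varepsilon^2)$, we have these bounds.

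- The speed of $K$ is at least $s_x-O(\varepsilon^2)$, so $t_K-t_x=O(\varepsilon^4)$.
- When $w$ is behind $K$, its speed is $1+v-O(\varepsilon^2)$. By (9), its lag stays $O(\varepsilon^4)$.
- Node $z$ has speed $1-\ell$, so $\ell=\ell_0+O(\varepsilon^3)$.
- Each pendant has speed $2-O(\varepsilon)$, so

$$t_{p_j}-t_x=\ell_0-\tau+O(\varepsilon^3).\tag{10}$$

In a round with $t_K>t_x$, a probe behind $K$ receives two early pulses, and its lag decreases at rate $1-O(\varepsilon)$. In a round with $t_K=t_x$, its speed is at least $1-O(\varepsilon^2)$ and that of $K$ is at most $1+O(\varepsilon^2)$. Its lag then increases at rate at most $O(\varepsilon^2)$. These bounds give property 4.

*The push.* Let $P$ be the average of $t_{p_j}-t_a$. Node $a$ hears the $N$ distinct pendant instants and at most two other instants. Therefore

$$\dot P=NP-2+O(\varepsilon).$$

Initially $P=2\ell_0+O(\varepsilon^4)$. Since $1/N=o(\ell_0)$ and $N\tau_2=o(1)$,

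$$P=(2+o(1))\,\ell_0e^{N\tau}.\tag{11}$$

With (6) and (10), this gives $(1-o(1))\ell_0\le A=O(\varepsilon)$.

For $\tau\le0.6\ell_0$ we have $A=O(\varepsilon^{1.4})$, so $s_x\ge1+v/2$. By (9), $K$ stays strictly behind $x$ during this period. The probe lags, initially at most $(\tfrac12+o(1))\ell_0$, therefore decrease at rate $1-O(\varepsilon)$ and vanish by slow time $0.6\ell_0$. They remain $O(\varepsilon^4)$ afterward. Comparison with (10) shows that the pendants stay separated from the probes. This completes the induction.

*The end of the step.* Since $N\varepsilon^{5/2}\to0$, equations (6), (10) and (11) give

$$A=(\kappa+o(1))v_0>2v\qquad\text{for }\ \ell_0-2\varepsilon^{5/2}\le\tau\le\ell_0-\varepsilon^{5/2}.$$

Let $B$ be the old network without $z$ and the pendants. It is connected and has span $O(\varepsilon^4)$. Its first node $x$ now has speed at most $1-v/2$. By Lemma 2 with $c=0$, its span vanishes within slow time $O(\varepsilon^3)$ and remains zero. So $B$ fires together when the step ends.

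During this step $b$ hears only the instants of $x$, $K$ and $w$. Hence $v$ decreases by at most $(2+o(1))\ell_0$ and increases by at most $o(\ell_0)$.

#### Step 5: Return to a ready round

We continue until the first round with $A\le\frac32v$. Node $x$ remains first among the old nodes, possibly tied, with speed $1-A+v+\ell\le1-v/3$. By Lemma 2, $B$ continues to fire together. So does any pendant, or $z$, once it has joined $B$.

The pendants close their lags at rate $1-O(\varepsilon)$ and join $B$ within slow time $2\varepsilon^{5/2}$. Meanwhile $-2\le\dot A\le2(N+1)A$, so $A$ remains $(\kappa+o(1))v_0$. The change in $v$ is $o(\varepsilon^2)$.

From then on, (4) and (5) hold again, with $\ell$ the lag of $z$ alone. As $A$ falls to $\frac32v$, equation (5) can remove a lag of

$$\Big(\tfrac12(\kappa-1)^2-\tfrac18+o(1)\Big)v_0^2\ \ge\ (0.855+o(1))\,v_0^2.$$

The actual lag is $(\frac12+o(1))v_0^2$, so $z$ joins $B$. At the end of the step all old nodes fire together and $A=\frac32v+O(\alpha)$.

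It remains to check the final value $v_1$ of $v$. In Steps 1 and 5 together, $A$ sweeps once through the interval from $\kappa v_0$ to 0, up to $o(\varepsilon)$. By (4), these steps change $v$ by

$$\int_0^{\kappa v_0}(2v_0-A)\,dA+o(\varepsilon^2)=\big(2\kappa-\tfrac12\kappa^2+o(1)\big)v_0^2.$$

Steps 2–4 reduce $v$ by an amount between $-o(\ell_0)$ and $(3+o(1))\ell_0$. Hence

$$2\kappa-\tfrac12\kappa^2-\tfrac32-o(1)\ \le\ \frac{v_1-v_0}{v_0^2}\ \le\ 2\kappa-\tfrac12\kappa^2+o(1).\tag{12}$$

For $\kappa\in[2.4,2.8]$ the lower bound is at least $0.18-o(1)$, so $v_1>v_0$. For $\kappa\in[4.5,5]$ the upper bound is at most $-1.125+o(1)$, so $v_1<v_0$. In every case,

$$|\log\kappa(v_1)-\log\kappa(v_0)|=O(\varepsilon+N\varepsilon^3)=o(1).$$

The function $\kappa(\cdot)$ is increasing, and all the estimates are uniform over ready rounds. For large $N$ we conclude that $\kappa(v_1)\in[2.4,5]$, so the final round is ready. ∎

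### D. Proof of Theorem 2

Choose $N$ large enough for Proposition 1 and so that $2\varepsilon<\omega$. Let

$$U=\big\{(A,v):\ 3<\kappa(v)<4,\ \ |A-\tfrac32v|<\varepsilon^2/2\big\}.$$

Node $a$ fires first. Its old neighbors have equal phases, so they fire together, with speed $1-A+O(\alpha)<1$. By Lemma 2 they absorb all of $H$. Then $b$ fires.

The gaps in this first round differ from $A$ and $v$ by $O(\alpha)$, so the round is ready when $\alpha$ is small. Repeated application of Proposition 1 proves the theorem. ∎
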